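\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\Exc}{\mathrm{Exc}}

\title{RaSE Beats Its Oracle: Irrelevant Features Make\\ Nearest Neighbor Ensembles Minimax Optimal}
\author{Claude}
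\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of random subspace ensembles bounds the risk of the vote by that of a single member, and treats the classifier trained on the true signals as the ideal. We show that the vote can be far better than both. We study the RaSE algorithm of Tian and Feng with members that use a bounded number of nearest neighbors and are therefore inconsistent. We first prove a Cover--Hart theorem for the ensemble: under every feature density, $N$ discriminative subspaces suffice for a limiting excess risk of order $\sqrt{\log N/N}$. The main result is a finite-sample bound for sparse problems whose irrelevant features have conditional densities bounded above and below. It allows any law of the signals and any selection criterion, and it shows that $m$ irrelevant features per subspace act as the locally optimal bandwidth for smoothness $m/2$. With two of them, the vote of 1-nearest neighbor classifiers interpolates the data and attains the minimax rate for Lipschitz problems under every signal density, up to a factor $\log\log n$ that a second round removes. For $d$ Cauchy signals this rate is $n^{-1/(d+2)}$, whereas no choice of weights makes a nearest neighbor rule on the true signals faster than $n^{-1/(d+3)}$.
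\end{abstract}

\section{Introduction}

An ensemble classifier trains many simple rules and lets them vote. In bagging \citep{breiman} the rules see different observations, and in the random subspace method \citep{hoa} they see different features. \citet{hob} and \citet{bay} found empirically that the second device improves nearest neighbor classifiers. \citet{cs} added a selection step, in which each voter uses the best of several random projections. \citet{tf} developed this scheme for sparse classification under the name \emph{Random Subspace Ensemble} (RaSE), and later applied it to screening \citep{tf2}. The risk bounds for both frameworks say that the excess risk of the vote is at most a constant times that of an average member. Such a bound cannot show that voting helps. It also suggests that the goal is to find the minimal discriminative set $S^*$, and that every further feature in a selected subspace is a defect.

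The $k$-nearest neighbor ($k$NN) base classifier shows the limits of this view. \citet{tf} use $k\le 11$. With bounded $k$ the members are inconsistent \citep{ch}, so the available bounds do not tend to zero, and their paper leaves the risk analysis of this case open. Yet this version of RaSE was the most accurate method in many of their experiments. In one simulation, its iterative form was slightly more accurate than $k$NN applied to $S^*$ itself.

We show that the irrelevant features left in the subspaces make the ensemble consistent, and even optimal. Here is the mechanism, informally. Let $z=x_{S^*}$ have law $\mu$, and suppose that every selected subspace consists of $S^*$ and $m$ irrelevant features. The nearest neighbor of a test point lies at a distance $h$ determined by
\begin{equation}\label{eq:balance}
n\,\mu(B(z,h))\,h^m\approx 1 .
\end{equation}
As the irrelevant features change from member to member, this neighbor moves among the $n\mu(B(z,h))\approx h^{-m}$ training points whose signals are within $h$ of $z$. For a regression function of smoothness $\beta$, the vote should therefore have bias $h^\beta$ and standard deviation $h^{m/2}$. When $m=2\beta$ the two agree at every $z$, for every $\mu$ and every $n$. The main obstacle to a proof is that the subspaces are selected with the same labels that later cast the votes.

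Our contributions are as follows. First, we prove a limit theorem for the ensemble that needs only a feature density (Theorem \ref{thm:limit}). Second, we prove that the error of the vote is governed by \eqref{eq:balance} in finite samples, with dependent features and an arbitrary selection criterion (Theorem \ref{thm:main}). This is the main result. Third, we deduce that RaSE with leave-one-out selection attains the minimax rate belonging to the given law of the signals, with $p$ allowed to grow exponentially in $n$ (Theorems \ref{thm:rate} and \ref{thm:lower}). At the same time, no 1NN member improves on the Cover--Hart risk. Fourth, we show that the ensemble can be polynomially more accurate than every weighted nearest neighbor rule that is told $S^*$ (Theorem \ref{thm:oracle}).

Three lines of earlier work are close to ours. The first makes nearest neighbor rules consistent by subsampling or splitting the \emph{observations} \citep{hs,bcg,samworth,rk}. Optimal rates then require a tuned subsample size and a regular design. The bagged 1NN rule is a weighted nearest neighbor rule, so Theorem \ref{thm:oracle} shows that randomizing features can achieve a rate that no subsample size gives to bagging. The second line chooses $k$ locally, by an explicit balancing rule or from the density \citep{guerre,kpotufe,al,gkm,cbs,zl}. Radii like \eqref{eq:balance} come from this literature (see also \citealp{sz}), as does the fact that a global $k$ is suboptimal for designs with tails. Our finding is that RaSE performs this balancing although nothing in it was designed to do so. The third line treats noise features and feature sampling as regularization. \citet{mz} showed experimentally that added noise features can improve bagged trees, and in linear models the effect is that of a ridge penalty \citep{kobak,ljb}. \citet{wyner} argued that averaging makes interpolation harmless in forests. The rate-optimal interpolating rules of \citet{bhm} and \citet{brt} use singular weights and a tuned $k$ or bandwidth. We know of no earlier optimal rate for a feature-randomized ensemble of nearest neighbor rules with bounded $k$.

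Section \ref{sec:method} describes the algorithms, and Section \ref{sec:theory} states the results. Section \ref{sec:practice} explains what they imply for tuning, and Section \ref{sec:discussion} discusses their limits. Appendix \ref{app} contains the proofs.

\section{Methodology}\label{sec:method}

The training pairs $(x_i,y_i)$, $i\le n$, and the test pair $(x,y)$ are i.i.d.\ in $\R^p\times\{0,1\}$. A subspace is a nonempty set $S\subseteq\{1,\dots,p\}$. Put $\eta(x)=\P(y=1\mid x)$ and $\eta_S(x)=\P(y=1\mid x_S)$. A subspace is \emph{discriminative} if $\eta_S=\eta$ almost surely.

\subsection{RaSE with Nearest Neighbor Members}

Fix an integer $K\ge1$ and let $n>K$. For odd $k\le K$, let $C_n^{S,k}$ be the Euclidean $k$NN classifier in the subspace $S$, with distance ties broken by index. The member in $S$ uses an odd number $k_S\le K$ of neighbors, which may depend on $S$ and on the training data in any way. The case $K=1$ already contains all the phenomena. In that case every member fits distinct training points exactly, and hence so does the vote.

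\begin{algorithm}[h]
\caption{RaSE \citep{tf} with nearest neighbor members}\label{alg:one}
\KwIn{training data, subspace distribution $\cD$, criterion $\Cr_n$, integers $B_1,B_2$}
\For{$j\leftarrow1$ \KwTo $B_1$}{
Draw $B_2$ independent subspaces from $\cD$ and keep the first one, $S_{j*}$, that minimizes $\Cr_n$\;}
Let $\nu_n(x)$ be the fraction of the members in $S_{1*},\dots,S_{B_1*}$ that predict $1$\;
Return $C_n^{RaSE}(x)=\one(\nu_n(x)>1/2)$\;
\end{algorithm}

Unless stated otherwise, $\Cr_n(S)$ is the leave-one-out error of the 1NN classifier in $S$. Given the data, the selected subspaces are i.i.d.\ with some law $Q$. A subspace must be drawn before it can be selected, so under any criterion
\begin{equation}\label{eq:Q}
Q(S)\le B_2\,\cD(S).
\end{equation}
Thus a limited search cannot concentrate on a few subspaces.

\subsection{The Local Radius}

In a sparse problem there is a small discriminative set $S^*$ of \emph{signals}. We write $d=|S^*|\ge 1$ and $x=(z,u)$, where $z=x_{S^*}$ has law $\mu$ and $u$ collects the $p_0=p-d$ \emph{irrelevant} features. Then $\eta$ is a function of $z$. Open and closed balls are denoted by $B$ and $\bar B$.

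\begin{definition}
For an integer $m\ge1$, the \textbf{local radius} at $z$ is $H_n(z)=\min\{1,h_n(z)\}$, where
\[
h_n(z)=\inf\{r>0:\ n\,r^m\mu(\bar B(z,r))\ge1\}.
\]
We also put $\Psi_n(\mu)=\int H_n^{m/2}\,d\mu$.
\end{definition}

The infimum is attained, and $H_n\ge n^{-1/m}$. If $\mu$ has a slowly varying density $f$, then $H_n(z)$ is of order $\min\{1,(nf(z))^{-1/(d+m)}\}$. The algorithms never compute this radius.

\subsection{Two-round RaSE}

The iterative RaSE of \citet{tf} favors frequently selected features in later rounds. We use the following simple variant.

\begin{algorithm}[h]
\caption{Two-round RaSE}\label{alg:two}
\KwIn{the inputs of Algorithm \ref{alg:one}, integer $m$}
Run Algorithm \ref{alg:one} and let $\hat S$ be the set of features that occur in more than half of the selected subspaces\;
Draw $B_1$ independent uniform sets $J$ of $m$ features outside $\hat S$ (all of them if fewer remain)\;
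Return the majority vote of the members in the subspaces $\hat S\cup J$, trained on the same data\;
\end{algorithm}

\section{Theoretical Studies}\label{sec:theory}

Let $R(C)$ be the misclassification rate of a trained classifier, and put $\Exc(C)=\E R(C)-R(C_{Bayes})$. The Cover--Hart risk is $R_{NN}=2\E[\eta(1-\eta)]$. It exceeds the Bayes risk unless $\eta\in\{0,1/2,1\}$ almost surely. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the law of $x$.

The vote estimates a monotone transform of $\eta$. Define
\[
\varphi_k(t)=\P(\mathrm{Bin}(k,t)>k/2),\qquad \hat\varphi=\sum_SQ(S)\varphi_{k_S},\qquad e_n(x)=|\nu_n(x)-\hat\varphi(\eta(x))| .
\]
For $K=1$ we have $e_n=|\nu_n-\eta|$. Each $\varphi_k$ fixes $0$, $1/2$ and $1$, and is convex on $[0,1/2]$ and concave on $[1/2,1]$. So $\hat\varphi(t)\ge t$ for $t\ge1/2$ and $\hat\varphi(t)\le t$ for $t\le1/2$. The vote can therefore differ from the Bayes classifier only where $e_n\ge|\eta-1/2|$, which gives
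\begin{equation}\label{eq:plug}
\Exc(C_n^{RaSE})\le2\,\E\big[\,|\eta-\tfrac12|\,\one(e_n\ge|\eta-\tfrac12|)\big]\le2\,\E e_n .
\end{equation}

\subsection{A Cover--Hart Theorem for the Ensemble}

We start with fixed $p$ and assume neither sparsity nor smoothness. For $t\ge0$ let $\cS_t=\{S:\|\eta-\eta_S\|\le t\}$, so that $\cS_0$ is the family of discriminative sets.

\begin{theorem}[Limiting risk]\label{thm:limit}
Suppose that $x$ has a density on $\R^p$, and fix $\cD$, $B_1$, $B_2$ and $K$.
\begin{enumerate}[label=(\roman*)]
\item For every $S$, $R(C_n^{S,1})\to R_{NN}+2\|\eta-\eta_S\|^2$ in probability.
\item For every $t\ge0$, Algorithm \ref{alg:one} satisfies
\[
\limsup_{n\to\infty}\Exc(C_n^{RaSE})\le2Kt+2\big(1-\cD(\cS_t)\big)^{B_2}+2\Big(B_2\max_{S\in\cS_t}\cD(S)\Big)^{1/2}+B_1^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Part (i) is classical and is included for contrast. To read part (ii), let $N=\cD(\cS_t)/\max_{S\in\cS_t}\cD(S)$ be the effective number of good subspaces, and suppose $N>1$. With $B_2=\lceil\log N/\cD(\cS_t)\rceil$, the bound is at most
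\[
2Kt+\frac2N+2\sqrt{\frac{1+\log N}{N}}+B_1^{-1/2}.
\]

\begin{remark}
In a sparse problem take $t=0$. If $\cD$ is uniform on all subspaces, then $N\ge2^{p-d}$. For large $B_1$, the limiting excess risk is then exponentially small in the number of irrelevant features. The default of \citet{tf} draws a uniform size in $\{1,\dots,D\}$ and then a uniform subspace of that size. If the discriminative sets are the supersets of $S^*$ and $d\le D\le p-d$, it gives $N=\binom{D+1}{d+1}$. In a dense problem, let $I=\sum_{|S|=p-1}\|\eta-\eta_S\|^2$ and let $\cD$ be uniform on these $p$ subspaces. Then $t=\sqrt{2I/p}$ gives $N\ge p/2$.
\end{remark}

\subsection{Finite-sample Error of the Vote}

From now on the problem is sparse and $p$ may grow with $n$.

\begin{assumption}\label{as:noise}
The irrelevant features take values in $[0,1]$. For every $z$ and every set $J$ of irrelevant features, the conditional density $g_J(v\mid z)$ of $u_J$ lies in $[M^{-|J|},M^{|J|}]$ for all $v\in[0,1]^J$.
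\end{assumption}

For $0<\beta\le1$, let $\cH(\beta,L)$ consist of the functions $\eta:\R^d\to[0,1]$ with $|\eta(z)-\eta(z')|\le L|z-z'|^\beta$. For $1<\beta\le2$, require instead that $|\nabla\eta|\le L$ and $|\nabla\eta(z)-\nabla\eta(z')|\le L|z-z'|^{\beta-1}$.

\begin{assumption}\label{as:smooth}
$\eta\in\cH(\beta,L)$ with $0<\beta\le2$. If $\beta>1$, then $x$ also has a positive density $f(z,u)$ on $\R^d\times[0,1]^{p_0}$ whose logarithm is $L$-Lipschitz in $z$.
\end{assumption}

\begin{remark}
Assumption \ref{as:noise} holds whenever the conditional density of each irrelevant feature, given all other features, lies in $[1/M,M]$. So these features may depend on each other and on the signals. For $\beta\le1$ nothing is assumed about $\mu$. It may have atoms, heavy tails, or components of different dimensions.
\end{remark}

The next theorem covers any ensemble whose $B_1$ subspaces are drawn independently from a random law $Q$. The law $Q$, the numbers $k_S$ and the event $\cE$ below may depend arbitrarily on the training data and on auxiliary randomness, but not on the test point.

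\begin{theorem}[Irrelevant features act as a local bandwidth]\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:smooth} hold, and let $1\le m\le p_0$, $\Lambda\ge1$ and $\delta\ge0$. Suppose that on an event $\cE$,
\[
Q(S^*\cup J)\le\Lambda\binom{p_0}{m}^{-1}\quad\text{for every set $J$ of $m$ irrelevant features,}
\]
and that on $\cE$ all other subspaces have total mass at most $\delta$. Then for every $z$ and every $q\ge1$,
\[
\E\big[e_n(x)^q\,\one_\cE\mid z\big]^{1/q}\le C\log(e\Lambda)\bigg\{H_n(z)^{\min(\beta,m/2)}+\Big(\frac{\Lambda^2}{p_0}\Big)^{m/2}\bigg\}+\delta+\frac{C}{\sqrt{B_1}} .
\]
The constant $C$ depends only on $q,m,K,M$ and $L$. It does not depend on $n$, $p$, $d$, $\mu$ or $z$.
\end{theorem}

To apply this to Algorithm \ref{alg:one}, let $\cD$ be uniform on the subspaces of size $D$ and put
\begin{equation}\label{eq:Lambda}
\Lambda=B_2\binom{p_0}{D-d}\Big/\binom{p}{D}.
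\end{equation}
This is the expected number of candidates in a group that contain $S^*$. Let $\cE_n$ be the \emph{screening event} that, among subspaces of size $D$, each one containing $S^*$ has a smaller criterion value than each one not containing $S^*$. On $\cE_n$ a group misses a signal only if all its candidates do, which has probability at most $e^{-\Lambda}$. By \eqref{eq:Q}, the hypothesis of Theorem \ref{thm:main} then holds with $m=D-d$, $\cE=\cE_n$ and $\delta=e^{-\Lambda}$, whatever the criterion.

Neither term in braces can be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $x$ be uniform on $[0,1]^p$ and let $z$ be the center of $[0,1]^d$. Let $\beta\le1$ and $K=1$, and let $Q$ be uniform on the sets $S^*\cup J$ with $|J|=m$. Then $H_n(z)\asymp n^{-1/(d+m)}$, and for large $n$,
\[
\sup_{\eta\in\cH(\beta,L)}\E[e_n(x)^2\mid z]^{1/2}\ge c\,\big\{H_n(z)^{\min(\beta,m/2)}+p_0^{-m/2}\big\},
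\]
where $c>0$ depends only on $d,m,\beta$ and $L$.
\end{proposition}

For Lipschitz $\eta$, the vote thus estimates $\eta$ at the optimal rate $n^{-1/(d+2)}$ when $m=2$ and $p$ is large enough, and it does not for any other $m$.

\subsection{Screening by the Leave-one-out Error}

We now show that the screening event is likely under our criterion. This needs a condition on the signal strength.

\begin{assumption}\label{as:gap}
(i) For $|J|\le D$, the densities $g_J(v\mid z)$ are $M$-Lipschitz in $(z,v)$. (ii) For every $j\in S^*$, $\E(\eta-\E[\eta\mid x_{S^*\setminus\{j\}}])^2\ge\Delta>0$.
\end{assumption}

\begin{proposition}\label{prop:screen}
Let Assumptions \ref{as:noise}--\ref{as:gap} hold with $D>d$, and let $\epsilon>0$. There are $n_0$ and $c>0$, depending only on $(\mu,\beta,L,M,D,\Delta,\epsilon)$, such that for $n\ge n_0$ the following hold with probability at least $1-10p^De^{-cn}$:
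\begin{enumerate}[label=(\roman*)]
\item the screening event $\cE_n$ occurs;
\item $R(C_n^{S,1})\ge R_{NN}-\epsilon$ for every subspace $S$ of size $D$.
\end{enumerate}
\end{proposition}

\subsection{Misclassification Rate and Minimax Optimality}

\begin{theorem}[Misclassification rate]\label{thm:rate}
Let Assumptions \ref{as:noise}--\ref{as:gap} hold with $\beta=m/2$ and $m\in\{1,2,3,4\}$. Let $\cD$ be uniform on the subspaces of size $D$, and define $\Lambda$ by \eqref{eq:Lambda}. Consider either
\begin{enumerate}[label=(\alph*)]
\item Algorithm \ref{alg:one} with $D=d+m$ and $\log n\le\Lambda\le2\log n$, and put $\lambda_n=\log\log n$; or
\item Algorithm \ref{alg:two} with any $D>d$ and $2\le\Lambda\le p_0/(8D)$, and put $\lambda_n=1$.
\end{enumerate}
There are $n_0$ and $c_0>0$, depending only on $(\mu,\beta,L,M,D,\Delta)$, with the following property. If $n\ge n_0$, $B_1\ge n$, $p_0\ge n^{1/m}\log^2n$ and $\log p\le c_0n$, then
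\begin{equation}\label{eq:rate}
\Exc(C_n^{RaSE})\le C\lambda_n\Psi_n(\mu).
\end{equation}
More precisely, for every $q\ge1$,
\begin{equation}\label{eq:margin}
\Exc(C_n^{RaSE})\le C\int|\eta-\tfrac12|\,\min\bigg\{1,\Big(\frac{\lambda_nH_n^\beta}{|\eta-\frac12|}\Big)^q\bigg\}\,d\mu+e^{-c_0n}.
\end{equation}
Here $C$ depends only on $K,M,L$ and, in \eqref{eq:margin}, on $q$.
\end{theorem}

\begin{remark}
Suppose that $\mu(\bar B(z,r))\gtrsim r^{d'}$ for $r\le1$ on the support of $\mu$, and that $\mu(0<|\eta-1/2|\le t)\lesssim t^\alpha$. Take $q>1+\alpha$ in \eqref{eq:margin} and sum over dyadic ranges of $|\eta-1/2|$. Algorithm \ref{alg:two} then has excess risk $O(n^{-\beta(1+\alpha)/(2\beta+d')})$. This is the fast rate of \citet{at}, obtained without knowledge of $\alpha$ or of the intrinsic dimension $d'$.
\end{remark}

The rate $\Psi_n(\mu)$ is the right one for the given $\mu$. The proof is Assouad's method with bumps of varying width.

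\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu$ be any law on $\R^d$, let $u$ be uniform and independent of $z$, and let $\beta=m/2\le2$. There is $c>0$, depending only on $d,\beta,L$, such that every classifier $C_n$, even one that knows $S^*$ and $\mu$, satisfies
\[
\sup_{\eta\in\cH(\beta,L)}\Exc(C_n)\ge c\,\Psi_n(\mu).
\]
If $\mu$ has a density, then for some $\Delta>0$ and all large $n$ the same holds with the supremum restricted to functions satisfying Assumption \ref{as:gap}(ii).
\end{theorem}

Hence, over the class in Theorem \ref{thm:rate} with $\Delta$ small, Algorithm \ref{alg:two} is minimax optimal up to a constant, and Algorithm \ref{alg:one} up to $\log\log n$. For $m\le2$ this holds under every signal density. For $m=3,4$ it holds under every log-Lipschitz signal density.

\subsection{Comparison with the Oracle}

Consider a statistician who is told $S^*$ and discards all other features. Let $y_{(i)}$ be the label of the $i$-th nearest neighbor of $z$. For a probability vector $w\in\R^n$, the oracle weighted nearest neighbor rule is
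\[
C_n^w(z)=\one\Big(\sum_iw_iy_{(i)}>1/2\Big).
\]
This family contains $k$NN for every $k$, the infinitely bagged 1NN rule for every resample size, and the optimal nonnegative weights of \citet{samworth}.

\begin{theorem}[RaSE beats the oracle]\label{thm:oracle}
Let $d\ge1$, let $\mu$ have the Cauchy density $f(z)\propto(1+|z|^2)^{-(d+1)/2}$, and let $u$ be uniform and independent of $z$. Let $\mathcal P$ be the set of $\eta\in\cH(1,1)$ satisfying Assumption \ref{as:gap}(ii). There are $\Delta,c,C>0$, depending only on $d$, such that for $m=2$ and all $n$,
\[
\Psi_n(\mu)\le Cn^{-1/(d+2)}\qquad\text{and}\qquad\inf_w\sup_{\eta\in\mathcal P}\Exc(C_n^w)\ge c\,n^{-1/(d+3)} .
\]
\end{theorem}

By Theorem \ref{thm:rate}, RaSE with 1NN members has excess risk $O(\lambda_nn^{-1/(d+2)})$ uniformly on $\mathcal P$. It has to search for the signals, and it is still polynomially better than the oracle.

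\section{Computational and Practical Issues}\label{sec:practice}

\subsection{Tuning Parameter Selection}

The number $B_2$ can be too large as well as too small. For subspaces of a fixed size $D>d$, Theorem \ref{thm:limit} is informative when $p^d\ll B_2\ll p^D$. The lower limit lets each group find the signals, and the upper limit keeps the members different. Replacing the ensemble by the single best subspace gives back the Cover--Hart risk. So does refitting 1NN on the correctly selected features.

Algorithm \ref{alg:one} needs $D=d+2\beta$ for the optimal rate, although Theorem \ref{thm:main} gives a rate for every fixed $D>d$. Algorithm \ref{alg:two} accepts any $D>d$. Neither needs a bandwidth, a growing $k$ or a density estimate. We use the threshold $1/2$ because, for $K=1$, every threshold in $(0,1)$ has zero training error.

\subsection{Computational Cost}

Both algorithms evaluate the criterion $B_1B_2$ times. For fixed $D$, Algorithm \ref{alg:one} uses $B_2\asymp p^d\log n$, and $B_2\asymp p^d$ suffices for Algorithm \ref{alg:two}. Up to the logarithm, this is the search cost that \citet{tf} already require for the non-iterative RaSE. Prediction takes $B_1$ nearest neighbor queries in dimension $d+m$.

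\section{Discussion}\label{sec:discussion}

\subsection{Summary}

With nearest neighbor members, selection and voting in RaSE have separate roles. Selection finds the signals. The irrelevant features that selection leaves behind then randomize the choice of neighbor, and the vote turns this randomness into local smoothing. With $2\beta$ irrelevant features per subspace, the smoothing has the optimal order at every point.

\subsection{Future Work}

The finite-sample results require bounded irrelevant features. Untransformed Gaussian ones, as in the simulations of \citet{tf}, are covered only by Theorem \ref{thm:limit}. The same is true of their default distribution of subspace sizes. We verified screening for the leave-one-out error of 1NN; for another criterion, Theorem \ref{thm:main} applies once its screening event is shown to be likely. We do not know whether the factor $\log\log n$ is needed, and we have not studied the constants numerically. Finally, the variance bound uses mainly that each prediction depends on a few labels chosen from the features alone. It would be interesting to extend it to fully grown trees, whose splits also use the labels.

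\appendix
\section{Main Proofs}\label{app}

Constants $C$ and $c$ may change from line to line. We write $\bar\nu_n=\sum_SQ(S)C_n^{S,k_S}$. Conditionally on everything except the draw of the members, $\nu_n(x)$ is an average of $B_1$ independent Bernoulli variables with mean $\bar\nu_n(x)$. Hence the $L^q$ norm of $\nu_n(x)-\bar\nu_n(x)$ is at most $C_qB_1^{-1/2}$, with $C_1=1/2$.

\subsection{Proof of Theorem \ref{thm:limit}}

We first collect classical facts.

\begin{lemma}\label{lem:classical}
Fix a subspace $S$ in which distance ties have probability zero. Put $\gamma=3^{|S|}$, and let $x_{(k)}$ be the $k$-th nearest training point to $x$ in $S$. Let $F\ge0$ be a bounded measurable function of $x_S$.
\begin{enumerate}[label=(\roman*)]
\item A point is the nearest neighbor of at most $\gamma$ others, and $\E F(x_{(1)})\le\gamma\E F(x)$. For fixed $k$, $|x_{(k),S}-x_S|\to0$ in probability and $\E|F(x_{(k)})-F(x)|\to0$.
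\item $\P(|\Cr_n(S)-R(C_n^{S,1})|>\epsilon)\le8\exp\{-n\epsilon^3/(108(\gamma+1))\}$.
\item $\P(|\Cr_n(S)-\E\Cr_n(S)|>\epsilon)\le2\exp\{-2n\epsilon^2/(2\gamma+1)^2\}$.
\item $\big|\E\Cr_{n+1}(S)-R_{NN}-2\|\eta-\eta_S\|^2\big|\le\E|\eta_S(x_{(1)})-\eta_S(x)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) goes back to \citet{ch} and \citet{stone}; see \citet[Chapter 5]{dgl}. Part (ii) is due to \citet{dw}, in the form used by \citet{cs}.

For (iii), take two tie-free samples that differ in $t$ observations. A leave-one-out term can change only if its own observation changed, or if its nearest neighbor in one of the samples changed. So $\Cr_n(S)$ changes by at most $t(2\gamma+1)/n$. Extend it to all samples with the same Lipschitz constant and apply McDiarmid's inequality.

For (iv), put $a=\eta_S(x)$ and $a'=\eta_S(x_{(1)})$. Then
\[
\E\Cr_{n+1}(S)=\E[2a(1-a)+(a'-a)(1-2a)],\qquad \E[2a(1-a)]=R_{NN}+2\|\eta-\eta_S\|^2.\qedhere
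\]
\end{proof}

By the lemma, $\Cr_n(S)$ and $R(C_n^{S,1})$ both converge in probability to $R_{NN}+2\|\eta-\eta_S\|^2$. This proves part (i) of the theorem. There are finitely many subspaces, so with probability tending to one every $S\in\cS_t$ has a smaller criterion value than every $S\notin\cS_t$. On that event $Q(\cS_t^c)=(1-\cD(\cS_t))^{B_2}$.

Write $C_n^{S,k}=\varphi_k(\eta_S)+b_{S,k}+\xi_{S,k}$, where
\[
\xi_{S,k}(x)=C_n^{S,k}(x)-\E\big[C_n^{S,k}(x)\mid x_S,x_{1,S},\dots,x_{n,S}\big].
\]
Coupling the Bernoulli labels gives $|b_{S,k}(x)|\le\sum_{l\le k}|\eta_S(x_{(l)})-\eta_S(x)|$, so $\E|b_{S,k}|\to0$. The same coupling shows that $\varphi_k$ is $k$-Lipschitz.

\begin{lemma}\label{lem:orth}
If $S\ne S'$ and $k,k'\le K$, then $\E\langle\xi_{S,k},\xi_{S',k'}\rangle^2\to0$.
\end{lemma}

\begin{proof}
Abbreviate the two functions to $\xi$ and $\xi'$. By symmetry we may assume that there is a feature $j\in S'\setminus S$. With a second independent test point $x'$,
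\[
\E\langle\xi,\xi'\rangle^2=\E[\xi'(x)Z],\qquad Z=\xi(x)\,\xi(x')\,\xi'(x').
\]
Let $N_S(x)$ be the set of indices of the $K$ nearest neighbors of $x$ in $S$. Put $N=N_{S'}(x)$ and $F=N_S(x)\cup N_S(x')\cup N_{S'}(x')$, and let $r$ be the distance in $S'$ from $x$ to its $K$-th neighbor. The set $F$ is determined by $x_S$, $x'$ and the training data. If $i\in N\cap F$, then the $j$-th coordinates of $x_i$ and $x$ differ by at most $r$. Hence, for every $\epsilon>0$,
\[
\P(N\cap F\ne\emptyset)\le\P(r>\epsilon)+3K\,\E\sup_{a\in\R}\P(|x_{\{j\}}-a|\le\epsilon\mid x_S).
\]
The first term tends to zero with $n$. The second tends to zero with $\epsilon$, because $x_{\{j\}}$ has a conditional density. So $\P(N\cap F\ne\emptyset)\to0$.

Now form a second training set. For each $i\in N$, redraw the label and the features outside $S'$ from their conditional law given $x_{i,S'}$. Since $N$ is determined by the coordinates in $S'$, the joint law of the training set and the test points is unchanged. Mark quantities computed from the new set by a tilde. Given the old set and the test points, $\tilde\xi'(x)$ has mean zero. If $N$ meets neither $F$ nor $\tilde F$, then the three neighbor lists consist of the same unchanged observations in both sets, so $\tilde Z=Z$. Therefore
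\[
\E[\xi'(x)Z]=\E[\tilde\xi'(x)\tilde Z]=\E[\tilde\xi'(x)(\tilde Z-Z)]\le4\,\P(N\cap F\ne\emptyset)\to0.\qedhere
\]
\end{proof}

However $Q$ and the $k_S$ depend on the data, we have
\[
\Big\|\sum_{S\in\cS_t}Q(S)\xi_{S,k_S}\Big\|^2\le\sum_{S\in\cS_t}Q(S)^2+\sum_{S\ne S'}\sum_{k,k'}|\langle\xi_{S,k},\xi_{S',k'}\rangle| .
\]
By \eqref{eq:Q} and Lemma \ref{lem:orth}, the expectation of the right-hand side is at most $B_2\max_{S\in\cS_t}\cD(S)+o(1)$. Finally,
\[
e_n\le|\nu_n-\bar\nu_n|+Q(\cS_t^c)+K\sum_{S\in\cS_t}Q(S)|\eta_S-\eta|+\sum_{S,k}|b_{S,k}|+\Big|\sum_{S\in\cS_t}Q(S)\xi_{S,k_S}\Big| .
\]
Taking expectations and applying \eqref{eq:plug} proves part (ii).\qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $z$ and write $h=h_n(z)$ and $H=H_n(z)$. The norms $\|\cdot\|_t$ are taken over all randomness, given $z$. Throughout, $J$ is a set of $m$ irrelevant features. For $v\in[0,1]^J$, let $N_J(v)$ be the set of indices of the $K$ nearest neighbors of $(z,v)$ in $S^*\cup J$. Let $r_J(v)$ be the minimum of $1$ and the distance to the $K$-th of them.

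We need three lemmas. The first bounds this distance. The second shows that a small distance forces the neighbors to be spread over many indices. The third turns this into a bound on coincidences among many neighbor sets.

\begin{lemma}\label{lem:radius}
For all $J$, $v$, $t\ge1$ and real $l\in[0,m]$, we have $\|r_J(v)^l\|_t\le CtH^l$.
\end{lemma}

\begin{proof}
The claim is trivial if $h\ge1$, so let $H=h<1$. For $2h\le a\le1$, choose a cube inside $[0,1]^J$ with side $a/(2\sqrt m)$ and a corner at $v$. Its product with $\bar B(z,h)$ lies within distance $a$ of $(z,v)$. By Assumption \ref{as:noise} and the definition of $h$, this product has probability $P\ge c(a/h)^m/n$. Thus
\[
\P(r_J(v)>a)\le\P(\mathrm{Bin}(n,P)<K)\le2^K(1-P/2)^n\le2^K\exp\{-c(a/h)^m/2\}.
\]
For $a>1$ the probability is zero. So $(r_J(v)/h)^m$ has an exponential tail, and $\|r_J(v)^m\|_t\le Cth^m$. Jensen's inequality gives the claim for $l\le m$.
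\end{proof}

\begin{lemma}\label{lem:cells}
Fix the training data and $m-l$ coordinates of $v$, where $0\le l\le m$. Let the other $l$ coordinates $w$ be uniform on $[0,1]^l$. Then
\[
\sum_i\P_w(i\in N_J(v))^2\le2^{m+2}K\,\E_w[r_J(v)^l].
\]
\end{lemma}

\begin{proof}
For $l=0$ the left-hand side is $K$. Let $l\ge1$, put $a_i=\P_w(i\in N_J(v))$, and let $w_i$ be the corresponding $l$ coordinates of $x_i$. If $i\in N_J(v)$, then $r_J(v)\ge|w-w_i|_\infty$. The set $\{w:|w-w_i|_\infty^l<a_i/2^{l+1}\}$ has volume at most $a_i/2$. Hence
\[
\E_w\big[r_J(v)^l\,\one(i\in N_J(v))\big]\ge a_i^2/2^{l+2}.
\]
Sum over $i$ and use $|N_J(v)|=K$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $N_1,\dots,N_T$ be independent random subsets of $\{1,\dots,n\}$ of size at most $K$, and put $A_t=\sum_i\P(i\in N_t)^2$. The probability that every $N_t$ meets at least one of the others is at most $\prod_{t=1}^T(4KTA_t)^{1/2}$.
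\end{lemma}

\begin{proof}
On this event, take a maximal matching in the intersection graph of the sets. The unmatched sets are pairwise disjoint. So each of them meets the union $U$ of the matched sets, and $|U|\le KT$.

Now fix a matching with $j$ pairs. By the Cauchy--Schwarz inequality, a pair $N_t,N_{t'}$ intersects with probability at most $(A_tA_{t'})^{1/2}$, independently of the other pairs. Given the matched sets, the unmatched sets meet $U$ independently, and $N_t$ does so with probability at most $(KTA_t)^{1/2}$. There are at most $\binom T{2j}T^j$ matchings with $j$ pairs. The probability in question is therefore at most
\[
\prod_tA_t^{1/2}\sum_j\binom T{2j}T^j(KT)^{T/2-j}\le2^T(KT)^{T/2}\prod_tA_t^{1/2}.\qedhere
\]
\end{proof}

We now prove the theorem. We may assume that $q$ is an even integer. Since $e_n\le1$, we may also assume that $\Lambda^2\le p_0$. Let $s$ be the smallest even integer with $s\ge q\log(e\Lambda)$. Then
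\[
q\le s\le2q\log(e\Lambda),\qquad\Lambda^{q/s}\le e .
\]

\paragraph{Step 1: decomposition.}
Put $\rho_i=|z_i-z|$ and let $\cG$ be generated by $(\rho_i,u_i)_{i\le n}$. It determines the ordered neighbors of $(z,v)$ in $S^*\cup J$ for all $J$ and $v$. Given $\cG$, the labels are independent Bernoulli variables with means $\theta_i=\E[\eta(z_i)\mid\rho_i,u_i]$. We claim that
\begin{equation}\label{eq:theta}
|\theta_i-\eta(z)|\le(1+L+L^2)\min(1,\rho_i)^\beta .
\end{equation}
This is clear if $\beta\le1$ or $\rho_i\ge1$. Otherwise write $z_i=z+\rho_i\omega$. Given $(\rho_i,u_i)$, the direction $\omega$ has density proportional to $f(z+\rho_i\omega,u_i)$ on the unit sphere. Its values at $\omega$ and $-\omega$ differ by a factor of at most $e^{2L\rho_i}$. So the conditional mean of $\omega$ has norm at most $\tanh(L\rho_i)\le L\rho_i$. Taylor's formula gives $|\theta_i-\eta(z)|\le L\rho_i^\beta+L^2\rho_i^2$, which proves \eqref{eq:theta}.

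Let $\pi$ be the uniform law on the sets $J$. For each odd $k\le K$ put
\[
Q_k(J)=Q(S^*\cup J)\,\one(k_{S^*\cup J}=k)\,\one_\cE .
\]
Then $Q_k\le\Lambda\pi$, and $Q_k$ has total mass at most $1$. For fixed $k$ write
\[
C_n^{S^*\cup J,k}(z,v)=\varphi_k(\eta(z))+b_J(v)+\xi_J(v),
\]
where $\xi_J(v)$ is the left-hand side minus its conditional expectation given $\cG$. By the triangle inequality, $e_n\one_\cE$ is at most $|\nu_n-\bar\nu_n|+\delta$ plus the sum over $k$ of $|V|+|W|$, where
\[
V=\sum_JQ_k(J)\,b_J(u_J),\qquad W=\sum_JQ_k(J)\,\xi_J(u_J).
\]
It remains to bound $\|V\|_q$ and $\|W\|_q$ for one $k$.

\paragraph{Step 2: the bias.}
Put $\bar\beta=\min(\beta,m/2)$. Coupling the labels and using \eqref{eq:theta} gives $|b_J(v)|\le Cr_J(v)^{\bar\beta}$. The test point is independent of the training data, so Jensen's inequality and Lemma \ref{lem:radius} yield
\begin{equation}\label{eq:V}
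\|V\|_q\le\Big(\E\sum_JQ_k(J)|b_J(u_J)|^s\Big)^{1/s}\le\Lambda^{1/s}\max_J\|b_J(u_J)\|_s\le CsH^{\bar\beta}.
\end{equation}

\paragraph{Step 3: joint moments of the members.}
The weights $Q_k$ depend on the labels, so $W$ need not be centered. We integrate over the test point first:
\begin{equation}\label{eq:W}
\E W^q=\E\sum_{\bJ=(J_1,\dots,J_q)}Q_k^{\otimes q}(\bJ)\,G_\bJ,\qquad G_\bJ=\int\prod_{a=1}^q\xi_{J_a}(u_{J_a})\,\P(du\mid z).
\end{equation}
The variable $G_\bJ$ does not involve the selection. Call a feature \emph{private} if it belongs to exactly one of $J_1,\dots,J_q$. Let $l_a$ be the number of private features in $J_a$, and put $\ell(\bJ)=\sum_al_a$. We claim that
\begin{equation}\label{eq:G}
\|G_\bJ\|_s\le Cs^qH^{\ell(\bJ)/2}.
\end{equation}

Write $G_\bJ^s$ as an integral over $s$ independent copies $u^1,\dots,u^s$ of $u$. The integrand is a product of $T=qs$ factors $\xi_{J_a}(u^j_{J_a})$, for $a\le q$ and $j\le s$. Each factor is bounded by $1$. Given $\cG$, it has mean zero and depends only on the labels indexed by $N_{aj}=N_{J_a}(u^j_{J_a})$. So the conditional mean of the product vanishes if one of these $T$ sets is disjoint from all the others. Therefore
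\[
\E G_\bJ^s\le\P(\text{every $N_{aj}$ meets another one}).
\]
This event involves at most $qm$ coordinates of each copy. By Assumption \ref{as:noise}, we may make all these coordinates independent and uniform at the cost of a factor $M^{mT}$.

After this change, condition on $\cG$ and on the coordinates of all copies that are not private. The sets $N_{aj}$ are then independent, because they depend on disjoint groups of private coordinates. Let $A_{aj}$ be the corresponding quantities in Lemma \ref{lem:match}. Lemmas \ref{lem:cells} and \ref{lem:radius}, with the conditional Jensen inequality, give $\|A_{aj}\|_{T/2}\le CTH^{l_a}$. By Lemma \ref{lem:match} and H\"older's inequality,
\[
\E G_\bJ^s\le M^{mT}(4KT)^{T/2}\prod_{a,j}\|A_{aj}\|_{T/2}^{1/2}\le(CT)^TH^{s\ell(\bJ)/2}.
\]
Since $s$ is even and $T=qs$, this proves \eqref{eq:G}.

\paragraph{Step 4: overlapping subspaces.}
Let $\cT_\ell=\{\bJ:\ell(\bJ)=\ell\}$ and put $\ell'=qm-\ell$. We claim that every measure $Q'\le\Lambda\pi$ of total mass at most $1$ satisfies
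\begin{equation}\label{eq:overlap}
Q'^{\otimes q}(\cT_\ell)\le\vartheta_\ell:=C(\Lambda^2/p_0)^{\ell'/2}.
\end{equation}
For $\bJ\in\cT_\ell$ let $I=\{a:l_a<m\}$, so that $|I|\le\ell'$. The sets $(J_a)_{a\in I}$ contain all $\ell'$ occurrences of features that are not private, and each such feature occurs at least twice. Their union thus has at most $m|I|-\ell'/2$ elements. For a given $I$ there are at most $Cp_0^{m|I|-\ell'/2}$ such choices of $(J_a)_{a\in I}$. Each has mass at most $(\Lambda m^m/p_0^m)^{|I|}$, and the remaining sets contribute a factor of at most $1$. Summing over $I$ and using $\Lambda^{|I|}\le\Lambda^{\ell'}$ proves \eqref{eq:overlap}.

\paragraph{Step 5: removing the selection.}
Apply H\"older's inequality, and then \eqref{eq:overlap} to both $Q_k$ and $\pi$:
\[
\E\sum_{\bJ\in\cT_\ell}Q_k^{\otimes q}(\bJ)|G_\bJ|\le\vartheta_\ell^{1-1/s}\Big(\Lambda^q\sum_{\bJ\in\cT_\ell}\pi^{\otimes q}(\bJ)\,\E G_\bJ^s\Big)^{1/s}\le e\,\vartheta_\ell\max_{\bJ\in\cT_\ell}\|G_\bJ\|_s .
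\]
Together with \eqref{eq:W} and \eqref{eq:G}, this gives
\[
\E W^q\le Cs^q\sum_{\ell=0}^{qm}H^{\ell/2}\Big(\frac{\Lambda^2}{p_0}\Big)^{(qm-\ell)/2}\le Cs^q\Big(H+\frac{\Lambda^2}{p_0}\Big)^{qm/2}.
\]
Hence $\|W\|_q\le Cs\{H^{m/2}+(\Lambda^2/p_0)^{m/2}\}$. With \eqref{eq:V} and $s\le2q\log(e\Lambda)$, the theorem follows.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

For large $n$, the radius $h=H_n(z)$ satisfies $nh^{d+m}\asymp1$. By Jensen's inequality it suffices to treat $\bar\nu_n(x)=\sum_iw_iy_i$. The weights depend only on the features and sum to one. Let $\rho^*$ be the distance from $z$ to the signals of the nearest neighbor in a subspace drawn from $Q$. By Lemma \ref{lem:radius}, there is $C_1$ such that this neighbor is within $C_1h$ of the test point with probability at least $3/4$.

Take $\eta\equiv1/2$. The mean squared error is $\E\sum_iw_i^2/4$. At most $p_0^m$ weights are nonzero, so $\sum_iw_i^2\ge p_0^{-m}$. Moreover,
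\[
\tfrac34\le\E\sum_iw_i\one(\rho_i\le C_1h)\le\Big(\E\sum_iw_i^2\Big)^{1/2}\big(n(2C_1h)^d\big)^{1/2},
\]
so $\E\sum_iw_i^2\ge ch^m$.

Next take $\eta(z')=\min\{1,L|z'-z|^\beta\}$. For a small constant $\epsilon$,
\[
\P(\rho^*\le\epsilon h)\le\tfrac14+n(2\epsilon h)^d(2C_1h)^m\le\tfrac12 .
\]
So the bias $\E\min\{1,L(\rho^*)^\beta\}$ is at least $ch^\beta$.\qed

\subsection{Proof of Proposition \ref{prop:screen}}

Write a subspace of size $D$ as $S=A\cup J$, where $A\subseteq S^*$ and $J$ is irrelevant. Since $J\ne\emptyset$, distance ties have probability zero. We first show that
\begin{equation}\label{eq:unif}
\E|\eta_S(x_{(1)})-\eta_S(x)|\to0
\end{equation}
uniformly over $S$, $p$ and all models that satisfy the assumptions with the given $\mu$ and constants.

Let $\tilde\mu$ be the product of $\mu$ and Lebesgue measure on $[0,1]^J$. Let $\Pi$ be conditional expectation under $\tilde\mu$ given $(z_A,v)$. Then $\eta_S=\Pi(\eta g_J)/\Pi g_J$, and the denominator is at least $M^{-D}$. For two models,
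\[
|\eta_S-\eta'_S|\le M^D\,\Pi\big(|\eta g_J-\eta'g'_J|+|g_J-g'_J|\big).
\]
The admissible functions $\eta$ and $g_J$ are uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem and the tightness of $\mu$, they form totally bounded sets in $L^1(\tilde\mu)$. So the functions $\eta_S$ do too, for each of the finitely many values of $(A,|J|)$.

Lipschitz functions are dense in $L^1$, and $g_J\le M^D$. Hence for every $\epsilon'>0$ there is $\Gamma$ such that each $\eta_S$ is within $\epsilon'$, in $L^1$ of the law of $x_S$, of a $\Gamma$-Lipschitz function of $x_S$ with values in $[0,1]$. By Lemma \ref{lem:classical}(i), the left-hand side of \eqref{eq:unif} is at most
\[
(1+\gamma)\epsilon'+\E\min\{1,\Gamma|x_{(1),S}-x_S|\}.
\]
The laws of $x_S$ are uniformly tight. So all but $\epsilon'$ of their mass is covered by a bounded number $N$ of disjoint cubes of diameter $\epsilon'/\Gamma$. The test point falls in one of these cubes that contains no training point with probability at most $N/n$. The last expectation is therefore at most $2\epsilon'+N/n$. This proves \eqref{eq:unif}.

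If $S\supseteq S^*$, then $\eta_S=\eta$. If $S$ omits $j\in S^*$, then for each fixed $v$ the function $\eta_S(z_A,v)$ does not depend on feature $j$. Hence
\[
\|\eta-\eta_S\|^2\ge M^{-D}\iint(\eta(z)-\eta_S(z_A,v))^2\,\mu(dz)\,dv\ge M^{-D}\Delta .
\]
Put $\epsilon_1=\min(\epsilon,M^{-D}\Delta)/3$. By \eqref{eq:unif} and Lemma \ref{lem:classical}(iv), for $n\ge n_0$ every $\E\Cr_n(S)$ is within $\epsilon_1$ of $R_{NN}+2\|\eta-\eta_S\|^2$. Apply parts (ii) and (iii) of that lemma with deviation $\epsilon_1$, and take a union bound over at most $p^D$ subspaces. Both claims follow.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

In case (a), apply Theorem \ref{thm:main} with $\cE=\cE_n$ and $\delta=e^{-\Lambda}\le1/n$.

In case (b), consider the first round on the event $\cE_n$. A selected subspace contains a given signal with probability at least $1-e^{-2}>0.86$. By \eqref{eq:Q}, it contains a given irrelevant feature with probability at most $e^{-2}+\Lambda(D-d)/p_0<0.27$. Hoeffding's inequality gives
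\[
\P(\hat S\ne S^*)\le\P(\cE_n^c)+p\,e^{-B_1/10}.
\]
Apply Theorem \ref{thm:main} to the second round, with $\cE=\{\hat S=S^*\}$, $\delta=0$, and $1$ in place of $\Lambda$.

In both cases, Proposition \ref{prop:screen} gives $\P(\cE^c)\le e^{-c_0n}$ when $c_0$ is small, $\log p\le c_0n$ and $n$ is large. Since $H_n^\beta\ge n^{-1/2}$, the conditions on $p_0$ and $B_1$ make every term in Theorem \ref{thm:main} at most $C\lambda_nH_n(z)^\beta$. Thus
\[
\E[e_n^q\one_\cE\mid z]\le(C\lambda_nH_n(z)^\beta)^q .
\]
Markov's inequality and \eqref{eq:plug} give \eqref{eq:margin}. Taking $q=1$ and using $e^{-c_0n}\le n^{-1/2}\le\Psi_n(\mu)$ gives \eqref{eq:rate}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

The function $H=H_n$ is $1$-Lipschitz, because $\bar B(z',r+|z-z'|)\supseteq\bar B(z,r)$. Choose a maximal family of points $z_j$ such that the balls $B(z_j,H_j/20)$ are disjoint, where $H_j=H(z_j)$. Put $U_j=B(z_j,H_j/8)$ and $V_j=B(z_j,H_j/4)$.

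By maximality, every $z$ has an index $j$ with $|z-z_j|<(H(z)+H_j)/20$. This implies $|z-z_j|<2H_j/19$, so the $U_j$ cover $\R^d$. On $U_j$ we have $H\le9H_j/8$. If $V_i$ meets $V_j$, then $3/5<H_i/H_j<5/3$, and comparing volumes shows that there are at most $25^d$ such $i$, counting $j$ itself. The $V_j$ can therefore be split into $25^d$ classes of pairwise disjoint balls. One class contains a finite family $\mathcal J$ with
\begin{equation}\label{eq:pack}
\sum_{j\in\mathcal J}H_j^\beta\mu(U_j)\ge c\,\Psi_n(\mu).
\end{equation}

Let $\psi(w)=\exp\{-1/(1-16|w|^2)\}$ for $|w|<1/4$, and $\psi(w)=0$ otherwise. For $\sigma\in\{-1,1\}^{\mathcal J}$ put
\[
\eta_\sigma(z)=\tfrac12+\kappa\sum_{j\in\mathcal J}\sigma_jH_j^\beta\,\psi\big((z-z_j)/H_j\big).
\]
The bumps have disjoint supports and $H_j\le1$. So for a small $\kappa=\kappa(d,\beta,L)$, the function $\eta_\sigma$ lies in $\cH(\beta,L)$ and takes values in $[1/4,3/4]$. Since $H_j/4<h_n(z_j)$, we have $n\mu(V_j)<(4/H_j)^m$. Two values of $\sigma$ that differ only at $j$ thus give sample laws with Kullback--Leibler divergence at most
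\[
\tfrac{16}3\,n\mu(V_j)(2\kappa H_j^\beta)^2\le\tfrac{64}3\,4^m\kappa^2\le\tfrac12,
\]
after decreasing $\kappa$. By Pinsker's inequality, their total variation distance is at most $1/2$. For $z\in U_j$ the prediction is a test of $\sigma_j$. Under uniform $\sigma$ it differs from the Bayes classifier with probability at least $1/4$, and this costs at least $cH_j^\beta$. Now \eqref{eq:pack} gives the first claim.

Suppose that $\mu$ has a density. Take two points $a_1\ne a_2$ in its support, and put $r=\min(1,|a_1-a_2|)/5$. For large $n$ we have $H(a_t)\le r$ for $t=1,2$. If $V_j$ meets $B(a_t,r)$, then $|z_j-a_t|<5r/3$, so no $V_j$ meets both balls. For one value of $t$, deleting the bumps that meet $B(a_t,r)$ keeps at least half of the sum in \eqref{eq:pack}. Delete them, and add to every $\eta_\sigma$ the fixed bump $\kappa(4r)^\beta\psi((z-a_t)/(4r))$. The previous argument still applies.

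Within $B(a_t,r)$, the fixed bump takes each value at most twice on any line. So it agrees with a function of $d-1$ of the coordinates only on a Lebesgue null set. Its squared $L^2(\mu)$ distance on $B(a_t,r)$ from the closed subspace of such functions is therefore positive. The least of these distances, over the $d$ omitted coordinates and both values of $t$, is a valid $\Delta$ for all $\sigma$ and all large $n$.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Since $\log f$ is Lipschitz, $\mu(\bar B(z,r))\ge cf(z)r^d$ for $r\le1$. Hence $H_n\le C(nf)^{-1/(d+2)}$, and
\[
\Psi_n(\mu)\le Cn^{-1/(d+2)}\int f^{(d+1)/(d+2)} .
\]
The integral is finite because $(d+1)^2>d(d+2)$.

Fix $w$ and put $\tau^2=\sum_iw_i^2\in[1/n,1]$. Let $\zeta(z)=(1/4-|z|)_+$. On $B(0,1/4)$, every regression function below equals a constant plus or minus $\zeta$. As at the end of the previous proof, they all satisfy Assumption \ref{as:gap}(ii) with some $\Delta>0$ depending only on $d$.

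\paragraph{Concentrated weights.}
Take $\eta=1/2+\tau/50-\zeta$, which has values in $[1/4,3/4]$. Given the features, $\xi=\sum_iw_i(y_{(i)}-\eta(z_{(i)}))$ has mean zero, variance in $[3\tau^2/16,\tau^2/4]$, and fourth moment at most $\tau^4$. H\"older's inequality gives
\[
\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge2\tau/25 .
\]
So the negative part of $\xi$ has mean at least $\tau/25$. By the Paley--Zygmund inequality, $\P(\xi\le-\tau/50)\ge c$. On this event the rule predicts $0$, which costs $\tau/25$ when $|z|\ge1/4$. Hence $\Exc(C_n^w)\ge c\tau$.

\paragraph{Spread weights.}
Put $r=(C_0n\tau^2)^{1/(d+1)}$ with $C_0=C_0(d)$ large. Let $\mathcal A=\{a\in2\mathbb Z^d:r\le|a|\le2r\}$, so that $|\mathcal A|\ge cr^d$. Let the $\sigma_a$ be independent Bernoulli$(1/4)$ variables, and put
\[
\eta_\sigma(z)=\zeta(z)+\sum_{a\in\mathcal A}\sigma_a(1-|z-a|)_+ .
\]
The terms are nonnegative with disjoint supports, so $\eta_\sigma\in\cH(1,1)$.

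Fix $a\in\mathcal A$ and $z\in B(a,1/4)$, and condition on $\sigma_a=1$. A training point outside $B(a,1)$ has expected label at most $1/4$, after averaging over the other coordinates of $\sigma$. By the Cauchy--Schwarz inequality, the points inside $B(a,1)$ have expected total weight at most
\[
\tau\sqrt{n\mu(B(a,1))}\le C\tau\sqrt{n\,r^{-(d+1)}}\le1/8 .
\]
The weighted sum thus has mean at most $3/8$. By Markov's inequality, the rule predicts $0$ with probability at least $1/4$, although $\eta_\sigma(z)\ge3/4$. The excess risk averaged over $\sigma$ is therefore at least $c\sum_{a\in\mathcal A}\mu(B(a,1/4))\ge c/r$.

Combining the two cases gives
\[
\sup_{\eta\in\mathcal P}\Exc(C_n^w)\ge c\max\big\{\tau,\,(n\tau^2)^{-1/(d+1)}\big\}\ge c\,n^{-1/(d+3)},
\]
which completes the proof.\qed

\end{document}
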